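# The Exact Price of an Unknown Feature Map for Off-Policy Evaluation in Linear Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider off-policy evaluation (OPE) in a linear Markov decision process (MDP) on a continuous state space when the feature map and its dimension are unknown. From one stationary trajectory of a known behavior policy, we construct an estimator that is $\sqrt n$-consistent and asymptotically normal, together with a valid confidence interval. It needs no class of candidate features, no smoothness and no nuisance convergence rate. We prove that its variance is exactly the local minimax variance. This variance is not the semiparametric efficiency bound: it exceeds the bound by an explicit term, and the ratio can be arbitrarily large. The optimal variance switches between the two values when the accuracy of prior knowledge about the model crosses $n^{-1/4}$. If the transitions are instead supplied as independent tuples, no rate of convergence can be guaranteed.

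## 1. Introduction

OPE asks for the value of a target policy using data logged under another policy. Semiparametric theory is the standard tool for deciding how well this can be done. Kallus & Uehara (2022) derived the efficiency bound for unrestricted MDPs. Xie et al. (2023) showed that the bound is smaller when the MDP is linear in a known feature map, and attained it under rate conditions on nuisance estimates.

Exact features are rarely available. The more realistic assumption, often called a low-rank MDP, is that such features exist. Most guarantees for this model require a class of bounded complexity that contains the true features, and we know of none that identifies the optimal variance. This leads to our question:

> *What is linear structure worth when the features are unknown, and which estimator extracts all of its value?*

We answer it for trajectory data with known policies and transition densities bounded above and below. Our contributions are the following.

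- **The optimal variance.** We derive the semiparametric bound $\mathcal V_{\rm sp}$ for unknown features. We then show that the best attainable variance is $\mathcal V_\star=\mathcal V_{\rm sp}+\mathcal E$, where $\mathcal E$ is explicit and positive outside two degenerate cases (Theorem 3.3 and Proposition 3.4). An estimator can beat $\mathcal V_\star$ only on a meagre set of models (Corollary 3.6).
- **Optimal estimation and inference.** One estimator attains $\mathcal V_\star$ at every model, in every dimension, without estimating the features (Theorem 4.1). It comes with a valid confidence interval (Theorem 5.1).
- **What makes this possible.** With independent transition tuples there is no rate of convergence (Theorem 3.5). With trajectories but no linear structure, the $\sqrt n$ rate can be lost (Proposition 3.7).

### 1.1. Additional Related Work

**Low-rank MDPs.** Agarwal et al. (2020), Uehara et al. (2022), Chang et al. (2022) and Huang et al. (2023) learn representations from given function classes. Dann et al. (2021) need no such class. They obtain a finite-sample $n^{-1/2}$ rate by extrapolating importance sampling estimates, with constants exponential in the rank. Their result is a worst-case rate, whereas ours is the exact constant at each model.

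**Partial observability.** Our initial estimator is a variant of the future-dependent LSTD estimator of Uehara et al. (2023), which is related to spectral learning (Hsu et al., 2012; Nair & Jiang, 2021). Reaching efficiency by adding moment conditions is an idea of Chamberlain (1987). Our contribution is to identify the moment conditions that suffice and to prove that no further information can be used. Hu & Wager (2023) show that unrestricted hidden state slows OPE. Tkachuk et al. (2024) show that trajectories help under a different linearity assumption.

**Unattainable information bounds.** Ritov & Bickel (1990) and Robins & Ritov (1997) gave models with a finite information bound but no $\sqrt n$ rate. We use their device of random perturbations on fine partitions. We model prior knowledge as a ball around a pilot model, following Balakrishnan et al. (2023). In our trajectory problem the rate survives and the constant changes.

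## 2. Preliminaries

**Linear MDPs.** The state space $\mathcal S$ and action space $\mathcal A$ are standard Borel, and $\lambda$ is a non-atomic probability measure on $\mathcal S$. Write $x=(s,a)$. Given $x$, the reward $r\in[0,1]$ has law $L(\cdot\mid x)$, mean $R(x)$ and variance $\Omega(x)$. Put $\varepsilon=r-R(x)$. The next state is conditionally independent of $r$ and has $\lambda$-density $p(\cdot\mid x)$. The MDP is linear of dimension $d$ if

$$p(s'\mid x)=\phi(x)^\top\nu(s'),\qquad R(x)=\phi(x)^\top\omega$$

for bounded measurable $\mathbb R^d$-valued maps $\phi,\nu$ and a vector $\omega$. We write $M=(\phi,\nu,\omega,L)$.

**Off-policy evaluation.** The behavior policy $\pi^b$ and target policy $\pi^e$ are known, and $\eta=d\pi^e/d\pi^b$ is bounded. Let $\mathbb E$ denote expectation for the stationary process $(s_t,a_t,r_t)_{t\in\mathbb Z}$ under $\pi^b$. Let $q$ be its state density and $\mu$ the law of $x_0$. We observe $s_0,a_0,r_0,\dots,s_{n+2}$.

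Fix $\gamma\in(0,1)$, and let $V$ and $Q$ be the discounted value functions of $\pi^e$. The target is the return from switching to $\pi^e$ in steady state:

$$v(M)=\int Vq\,d\lambda .$$

A *local function* is a function $h$ of $(x_{-1},x_0,r_0,x_1,r_1,s_2)$. Its shift by $t$ is $h_t$, and $\mathbb E_nh=n^{-1}\sum_{t=1}^nh_t$. We often write $(x,r,s')$ for $(x_0,r_0,s_1)$. Let $\mathcal F_t$ denote the history through $x_t$.

**Known features.** Let $u=\sum_{t\ge0}\gamma^t\mathbb E_{\pi^e}[\phi(x_t)]$, and define

$$\Delta(s')=\mathbb E\left[\frac{\phi(x)\phi(x)^\top}{p(s'\mid x)}\right],\qquad P_\Delta(h)=\int h\,\Delta^{-1}d\lambda ,$$

where the expectation is over $x\sim\mu$ with $s'$ fixed. For known $\phi$, independent tuples and a fixed initial law, Xie et al. (2023) obtain the efficiency bound

$$u^\top\mathbb E[\phi\phi^\top/\Omega]^{-1}u+\gamma^2u^\top\{P_\Delta(V^2)-P_\Delta(V)P_\Delta(1)^{-1}P_\Delta(V)\}u .$$

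Our proofs do not use this formula, but their matrix $\Delta$ supplies one of the two factors in $\mathcal E$.

## 3. Efficiency Theory with Unknown Features

**Assumption 3.1.** $\inf p>0$ and $\inf\Omega>0$.

**Assumption 3.2.** The matrices $\mathbb E[\phi\phi^\top]$ and $\omega\omega^\top+\int\nu\nu^\top d\lambda$ are invertible.

Assumption 3.2 only says that $d$ is minimal. If it fails, a coordinate can be removed after a linear change of basis and a modification on null sets. Let $\mathcal M_d$ be the set of models satisfying both assumptions, with

$$\operatorname{dist}(M,M')=\|\phi-\phi'\|_\infty+\|\nu-\nu'\|_\infty+|\omega-\omega'|+\sup_x\|L(\cdot\mid x)-L'(\cdot\mid x)\|_{\rm TV}.$$

This is an open subset of the complete metric space of all $d$-dimensional linear MDPs.

Let $\phi_e(s)$ and $\phi_b(s)$ be the averages of $\phi(s,\cdot)$ under the two policies. Set

$$e=\int\nu\,d\lambda,\quad \bar\phi=\mathbb E\phi,\quad A=\int\nu\phi_e^\top d\lambda,\quad A_b=\int\nu\phi_b^\top d\lambda,\quad \beta=(\mathrm{Id}-\gamma A)^{-1}\omega .$$

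Then $\phi^\top e=1$, $q=\bar\phi^\top\nu$, $Q=\phi^\top\beta$ and $u^\top=\bar\phi^\top A(\mathrm{Id}-\gamma A)^{-1}$. With $w=u^\top\nu/q$, the unnormalized discounted occupancy ratio is $W(x)=\eta(x)\{1+\gamma w(s)\}$.

Let $\mathcal Y$ consist of the functions $f=cr+h(s')$ with $c\in\mathbb R$ and $h$ bounded. For such $f$ and bounded $g(x)$, define

$$G(g)=\mathbb E[g\,\phi(x)],\qquad F(f)=c\omega+\int h\nu\,d\lambda .$$

Thus $\mathbb E[f\mid x]=\phi(x)^\top F(f)$. With $D=r+\gamma V(s')$, we have $G(W)=u$ and $F(D)=\beta$.

**The semiparametric bound.** Let $U(s)=\sum_{t\ge0}\{\mathbb E[V(s_t)\mid s_0=s]-v\}$ and

$$\psi_{\rm np}=W(x)\{D-Q(x)\}+U(s')-\mathbb E[U(s')\mid x].$$

The first term is the usual doubly robust score, and the rest accounts for the unknown $q$. Define

$$\mathcal N=\operatorname{span}\{g(x)f:\ f\in\mathcal Y,\ G(g)=F(f)=0\}.$$

Let $\psi_{\rm sp}$ be the $L^2$ projection of $\psi_{\rm np}$ onto $\mathcal N^\perp$, and put $\mathcal V_{\rm sp}=\mathbb E\psi_{\rm sp}^2$. Lemmas A.2 and A.3 show that $\psi_{\rm sp}$ is both a gradient of $v$ and a limit of scores. It is therefore the efficient influence function.

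**The excess variance.** Define

$$z=\frac{\nu(s')}{p(s'\mid x)}+\frac{\omega\varepsilon}{\Omega(x)},\qquad K(x)=\mathbb E[zz^\top\mid x]=\int\frac{\nu\nu^\top}{p(\cdot\mid x)}d\lambda+\frac{\omega\omega^\top}{\Omega(x)} .$$

Both $\Delta$ and $K$ are bounded and uniformly positive definite. Set

$$b_-(s)=\Delta(s)^{-1}u-w(s)\nu(s),\qquad b_+(x)=K(x)^{-1}\left\{\beta-\frac{e^\top K(x)^{-1}\beta}{e^\top K(x)^{-1}e}\,e\right\}.$$

With $\kappa_-(s)=u^\top b_-(s)/q(s)$ and $\kappa_+(x)=\beta^\top b_+(x)$, let

$$\mathcal E=\gamma^2\,\mathbb E[\eta(x)^2\kappa_-(s)\kappa_+(x)],\qquad \mathcal V_\star=\mathcal V_{\rm sp}+\mathcal E .$$

Throughout, $Z$ is standard normal, and $\ell\ge0$ is bounded, Lipschitz, even and nondecreasing on $[0,\infty)$.

**Theorem 3.3.** *Let $M\in\mathcal M_d$ and $\rho_n\to0$. Define*

$$\mathcal R_n=\inf_{\hat v}\ \sup_{M'\in\mathcal M_d:\ \operatorname{dist}(M',M)\le\rho_n}\mathbb E_{M'}\,\ell\big(\sqrt n\{\hat v-v(M')\}\big),$$

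*where the estimator may depend on $M$ and $\rho_n$.*

*(a) If $n^{1/2}\rho_n\to\infty$ and $n^{1/4}\rho_n\to0$, then $\mathcal R_n\to\mathbb E\,\ell(\mathcal V_{\rm sp}^{1/2}Z)$.*

*(b) If $n^{1/4}\rho_n\to\infty$, then $\mathcal R_n\to\mathbb E\,\ell(\mathcal V_\star^{1/2}Z)$.*

The proof is in Appendix B.3. The mechanism behind (b) is that $\phi$ and $\nu$ may oscillate together on a scale too fine to detect. The oscillation acts as a hidden state, so the observed process becomes slightly non-Markov although every model in the ball is an MDP. Two oscillations whose amplitudes have product $n^{-1/2}$ generate a score orthogonal to the whole tangent space. That score contributes $\mathcal E$.

**Proposition 3.4.** *We have*

$$\kappa_-(s)=\min_{G(g)=u}\operatorname{var}\{g(x_{-1})\mid s_0=s\},\qquad \kappa_+(x)=\min_{f\in\mathcal Y,\ F(f)=\beta}\operatorname{var}(f\mid x).$$

*Consequently $0\le\mathcal E\le\gamma^2\mathbb E[W(x_{-1})^2\eta(x_0)^2\{D-Q(x_0)\}^2]$. Moreover, $\mathcal E=0$ if and only if $\mathbb E[\eta\phi]=\mathbb E[\phi]$ or $R$ is almost surely constant.*

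The excess thus involves just one additional importance weight, whatever the horizon. It vanishes only if the two policies have the same one-step mean feature or the mean reward is constant.

We next consider $n$ independent copies of $(s_0,a_0,r_0,s_1)$, the sampling scheme of Xie et al. (2023). The function $\psi_{\rm sp}$ remains a gradient, so the information bound is still finite.

**Theorem 3.5.** *Let $M\in\mathcal M_d$ have $\mathcal E>0$. There are $c,\rho_0>0$ such that, for every $0<\rho\le\rho_0$, every $n$ and every estimator based on $n$ independent tuples,*

$$\sup_{M'\in\mathcal M_d:\ \operatorname{dist}(M',M)\le\rho}\mathbb P_{M'}\big(|\hat v-v(M')|>c\rho^2\big)\ge\tfrac12 .$$

Both lower bounds also hold at typical fixed models. Recall that a meagre set is a countable union of nowhere dense sets. By Baire's theorem, its complement in $\mathcal M_d$ is dense.

**Corollary 3.6.** *(a) For any sequence of trajectory estimators, the models satisfying*

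$$\limsup_n\mathbb E_M\ell\big(\sqrt n\{\hat v_n-v(M)\}\big)<\mathbb E\,\ell\big(\mathcal V_\star(M)^{1/2}Z\big)$$

*form a meagre subset of $\mathcal M_d$.*

*(b) For any sequence of tuple estimators and any positive $\tau_n\to0$, the models with $\mathcal E>0$ and $\hat v_n-v(M)=O_p(\tau_n)$ form a meagre subset of $\mathcal M_d$.*

Finally, trajectories alone do not give the $\sqrt n$ rate.

**Proposition 3.7.** *Suppose the policies do not depend on the state and $\gamma^2\operatorname{var}(\eta)>1$. Let $\mathcal U$ contain all MDPs with $p\in[\frac12,\frac32]$ and Bernoulli rewards with mean in $[\frac14,\frac34]$. Then*

$$\inf_{\hat v}\sup_{M\in\mathcal U}\mathbb E_M\ell\big(\sqrt n\{\hat v-v(M)\}\big)\to\sup\ell .$$

*Remark 3.8.* The choice of $q$ as the initial law matters. If the target starts from a fixed bounded density instead, the conclusion of Theorem 3.5 holds even for trajectory data, whenever $R$ is nonconstant. Appendix B.4 proves this.

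## 4. Optimal Estimation with Unknown Features

Call a bounded function $g(x_{-1},x_0)$ a *past function*. Call $f=cr_0+h(x_1,r_1,s_2)$, with $h$ bounded, a *future function*. Extend $G$ and $F$ by

$$G(g)=\mathbb E[g\,\phi(x_0)],\qquad F(f)=c\omega+\mathbb E[h\,\nu(s_1)/q(s_1)].$$

Then

$$\mathbb E[f\mid\mathcal F_0]=\phi(x_0)^\top F(f),\qquad \mathbb E[gf]=G(g)^\top F(f).\tag{1}$$

Every matrix of past–future moments therefore has rank at most $d$. This restriction can be imposed without knowing $\phi$.

On each of $\mathcal S$, $\mathcal A$ and $[0,1]$, fix a countable generating $\pi$-system containing the whole space, such as the dyadic boxes. Let $g_1,g_2,\dots$ list the indicators of the corresponding product sets in $(x_{-1},x_0)$. Let $f_1=r_0$, and let $f_2,f_3,\dots$ list those in $(x_1,r_1,s_2)$. Call $g_i$ *short* if it depends only on $x_0$, and $f_j$ *short* if it lies in $\mathcal Y$. For index sets $I,J$, the symbols $g_I,f_J$ denote column vectors.

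**Algorithm 1 (Rank-restricted moment estimator).**

*Input:* the trajectory, both policies, $\gamma$, and an integer $m=m_n\to\infty$ with $m=n^{o(1)}$.

1. Form $\hat H=(\mathbb E_n[g_if_j])_{i,j\le m}$. Let $\hat d$ count its singular values above $n^{-1/4}$.
2. Among sets $I,J\subset\{1,\dots,m\}$, each consisting of $\hat d$ short indices, maximize $\sigma_{\min}(\hat H_{IJ})/\max(I\cup J)$. Call the maximizer the *pivot*.
3. Compute
$$\hat\Sigma=\mathbb E_n[\{g_I(x_0)-\gamma\eta(x_0)g_I(x_{-1})\}f_J^\top],$$
$$\hat g=\mathbb E_n[\eta f_J^\top]\hat\Sigma^{-1}g_I,\qquad \hat f=f_J^\top\hat\Sigma^{-1}\mathbb E_n[g_Ir_0],\qquad \hat v_0=\mathbb E_n[\hat g\,r_0],$$
$$\hat\zeta^0=\eta(x_0)\{1+\gamma\hat g(x_{-1})\}\hat f+\hat g(x_0)(r_0-\hat f)-\hat v_0 .$$
4. Collect in a vector $\hat\zeta$ the following functions, for $i,j\le m$:
$$\hat\zeta^{ij}=(g_i-\hat H_{iJ}\hat H_{IJ}^{-1}g_I)(f_j-f_J^\top\hat H_{IJ}^{-1}\hat H_{Ij}),$$
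$$\hat\zeta^{i}=g_i-\int g_i(x_{-1},s_0,a)\,\pi^b(da\mid s_0).$$
5. Split $1,\dots,n$ into consecutive blocks of length $m^4$, discarding any remainder. Let $\hat\Gamma(h)$ be the average over blocks of $m^{-4}(\sum_{t\in\text{block}}h_t)^2$. Compute
$$\hat c=\arg\min_c\ \hat\Gamma(\hat\zeta^0-c^\top\hat\zeta)+|c|^2/m .$$

*Output:* $\hat v_\star=\hat v_0-\hat c^\top\mathbb E_n\hat\zeta$. If a step is undefined, output zero.

Step 3 gives a $\sqrt n$-consistent estimator and its influence function. Step 4 forms control variates from the rank restriction and the known policy. Step 5 combines them by ridge regression.

**Theorem 4.1.** *Let $d\ge1$ and $M_n\to M$ in $\mathcal M_d$, at any speed. Under $M_n$,*

$$\sqrt n\{\hat v_\star-v(M_n)\}\xrightarrow{d}N(0,\mathcal V_\star(M)).$$

The proof is in Appendix C. Taking $M_n=M$ gives asymptotic normality at every model. Allowing arbitrary sequences shows that $\hat v_\star$ attains the risk in Theorem 3.3(b) without knowing $M$, $d$ or $\rho_n$.

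## 5. Asymptotically Valid Confidence Intervals

The regression in Step 5 also estimates the variance. Put $\hat{\mathcal V}=\hat\Gamma(\hat\zeta^0-\hat c^\top\hat\zeta)$.

**Theorem 5.1.** *In the setting of Theorem 4.1, $\hat{\mathcal V}\xrightarrow{p}\mathcal V_\star(M)>0$. Hence, for every $c>0$, the interval $\hat v_\star\pm c(\hat{\mathcal V}/n)^{1/2}$ covers $v(M_n)$ with probability tending to $\mathbb P(|Z|\le c)$.*

## 6. An Example

Let $\mathcal A=\{0,1\}$, $\pi^b(1\mid s)=1/k$ with $k>1$, and $\pi^e(1\mid s)=1$. Take $\phi(s,a)=(1-a,a)^\top$ and $\nu=(1,1)^\top$. The two actions have distinct mean rewards and a common reward variance $\sigma^2$. This is a two-armed bandit with irrelevant contexts, although the statistician does not know that they are irrelevant.

Here $U=0$ and $\psi_{\rm np}=ka\varepsilon/(1-\gamma)$. This is the score of a change in $\omega$ alone, so it equals $\psi_{\rm sp}$. Also $\kappa_-=(k-1)/(1-\gamma)^2$ and $\kappa_+=\sigma^2$. Therefore

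$$\mathcal V_{\rm sp}=\frac{k\sigma^2}{(1-\gamma)^2},\qquad \mathcal V_\star=\{1+\gamma^2(k-1)\}\,\mathcal V_{\rm sp}.$$

The semiparametric bound is the same here whether or not $\phi$ is known, while the true cost of unknown features is unbounded in $k$. For $k=10$ and $\gamma=0.8$, the optimal standard error is $2.6$ times the one suggested by the bound.

## 7. Concluding Remarks

Linear structure permits $\sqrt n$ inference from a trajectory even when the features are entirely unknown. The optimal variance is the semiparametric bound plus a term built from a backward and a forward conditional variance.

Our guarantees are asymptotic and locally uniform. The sample size at which they take effect depends on how early the dictionaries reveal the rank, and the proof of Proposition 3.7 shows that worst-case constants can be exponential in $d$. Finite-sample bounds and the critical window $\rho_n\asymp n^{-1/4}$ remain open.

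## References

Agarwal, A., Kakade, S., Krishnamurthy, A., and Sun, W. FLAMBE: Structural complexity and representation learning of low rank MDPs. *NeurIPS*, 2020.

Balakrishnan, S., Kennedy, E. H., and Wasserman, L. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116, 2023.

Chamberlain, G. Asymptotic efficiency in estimation with conditional moment restrictions. *Journal of Econometrics*, 34, 1987.

Chang, J. D., Wang, K., Kallus, N., and Sun, W. Learning Bellman complete representations for offline policy evaluation. *ICML*, 2022.

Dann, C., Mansour, Y., Mohri, M., Sekhari, A., and Sridharan, K. Agnostic reinforcement learning with low-rank MDPs and rich observations. arXiv:2106.11519, 2021.

Hsu, D., Kakade, S. M., and Zhang, T. A spectral algorithm for learning hidden Markov models. *Journal of Computer and System Sciences*, 78, 2012.

Hu, Y. and Wager, S. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Annals of Statistics*, 51, 2023.

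Huang, A., Chen, J., and Jiang, N. Reinforcement learning in low-rank MDPs with density features. arXiv:2302.02252, 2023.

Kallus, N. and Uehara, M. Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. *Operations Research*, 2022.

McLeish, D. L. Dependent central limit theorems and invariance principles. *Annals of Probability*, 2, 1974.

Nair, Y. and Jiang, N. A spectral approach to off-policy evaluation for POMDPs. arXiv:2109.10502, 2021.

Ritov, Y. and Bickel, P. J. Achieving information bounds in non and semiparametric models. *Annals of Statistics*, 18, 1990.

Robins, J. M. and Ritov, Y. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16, 1997.

Tkachuk, V., Weisz, G., and Szepesvári, C. Trajectory data suffices for statistically efficient learning in offline RL with linear $q^\pi$-realizability and concentrability. *NeurIPS*, 2024.

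Uehara, M., Zhang, X., and Sun, W. Representation learning for online and offline RL in low-rank MDPs. *ICLR*, 2022.

Uehara, M., Kiyohara, H., Bennett, A., Chernozhukov, V., Jiang, N., Kallus, N., Shi, C., and Sun, W. Future-dependent value-based off-policy evaluation in POMDPs. *NeurIPS*, 2023.

van der Vaart, A. W. and Wellner, J. A. *Weak Convergence and Empirical Processes*. Springer, 1996.

Xie, C., Yang, W., and Zhang, Z. Semiparametrically efficient off-policy evaluation in linear Markov decision processes. *ICML*, 2023.

## A. Semiparametric Theory

Constants may depend on $M$, but are uniform over a sufficiently small neighborhood of it.

### A.1. Background

Let $P_b$ and $P_e$ be the state transition operators of the two policies. Since $p\ge cq$ for some $c\in(0,1)$, the operator $P_b$ is a mixture of independent sampling from $q$ and another kernel preserving $q$. It therefore contracts mean-zero functions in $L^2(q)$ by the factor $1-c$. By the Markov property, correlations between functions of time-separated segments decay geometrically in the gap.

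For local functions, define the long-run covariance $\langle h,h'\rangle=\sum_{t\in\mathbb Z}\operatorname{cov}(h_0,h'_t)$ and its seminorm $\|h\|_{\rm lr}$. Geometric decay gives

$$\|h\|_{\rm lr}\le C\|h\|_2,\qquad \left|k^{-1}\operatorname{var}\Big(\sum_{t=1}^kh_t\Big)-\|h\|_{\rm lr}^2\right|\le\frac{C\|h\|_2^2}{k}.\tag{2}$$

If $M_n\to M$ and bounded local functions converge uniformly, their long-run covariances converge. Indeed, the law of each finite segment converges in total variation, and the series is geometrically dominated.

We use two standard results.

**Martingale CLT** (McLeish, 1974). If $T_{n,t}$ is a uniformly bounded martingale difference array and $n^{-1}\sum_tT_{n,t}^2\xrightarrow{p}\sigma^2$, then $n^{-1/2}\sum_tT_{n,t}\xrightarrow{d}N(0,\sigma^2)$. For shifts of local functions, (2) reduces the hypothesis to convergence of their second moments.

**Local asymptotic minimax theorem** (van der Vaart & Wellner, 1996, Theorem 3.11.5). Suppose that for each $\theta\in\mathbb R$, under $P_{n,0}$,

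$$\log\frac{dP_{n,\theta}}{dP_{n,0}}=\theta Y_n-\tfrac12\theta^2\mathcal I+o_p(1),\qquad Y_n\xrightarrow{d}N(0,\mathcal I),\quad \mathcal I>0 .$$

We call this local asymptotic normality (LAN) with information $\mathcal I$. If also $\sqrt n\{v_n(\theta)-v_n(0)\}\to\theta\dot v$, then every estimator sequence satisfies

$$\sup_{\Theta\text{ finite}}\liminf_n\max_{\theta\in\Theta}\mathbb E_{n,\theta}\,\ell\big(\sqrt n\{\hat v_n-v_n(\theta)\}\big)\ge\mathbb E\,\ell(\dot vZ/\sqrt{\mathcal I}).\tag{3}$$

### A.2. Expansions of the Value

**Lemma A.1.** *Let $M$ be a linear MDP with $\inf p>0$. Let $M'$ be another such MDP of the same dimension, possibly on a different state space. If $(A_b',A',\omega',e')$ is close to $(A_b,A,\omega,e)$, then*

$$\bar\phi'^\top=\bar\phi^\top(\mathrm{Id}-A_b'+e'\bar\phi^\top)^{-1},\qquad v(M')=\bar\phi'^\top A'(\mathrm{Id}-\gamma A')^{-1}\omega'.\tag{4}$$

*Both expressions are smooth in $(A_b',A',\omega',e')$.*

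*Proof.* The powers $A^{k+1}=\int\nu(P_e^k\phi_e)^\top d\lambda$ are bounded, so $\mathrm{Id}-\gamma A$ is invertible. In the same way $A_b^k\to e\bar\phi^\top$. Since $A_be=e$, $\bar\phi^\top A_b=\bar\phi^\top$ and $\bar\phi^\top e=1$, we get $(A_b-e\bar\phi^\top)^k\to0$. Hence $\mathrm{Id}-A_b+e\bar\phi^\top$ is invertible.

The first formula follows from $\bar\phi'^\top A_b'=\bar\phi'^\top$ and $\bar\phi'^\top e'=1$. The second follows because the mean reward under $\pi^e$ at time $t$ is $\bar\phi'^\top A'^{t+1}\omega'$. ∎

**Lemma A.2.** *For fixed $h\in\mathcal N$, as $\rho=\operatorname{dist}(M',M)\to0$,*

$$v(M')-v(M)=\mathbb E_{M'}[\psi_{\rm np}-h]+O(\rho^2).$$

*Proof.* Telescoping under $\pi^e$ gives $\mathbb E_{M'}[W'(D-Q)]=v(M')-\mathbb E_{M'}V(s)$. Stationarity and $U-P_bU=V-v(M)$ give

$$\mathbb E_{M'}\big[U(s')-\mathbb E_M\{U(s')\mid x\}\big]=\mathbb E_{M'}V(s)-v(M).$$

Hence $v(M')-v(M)-\mathbb E_{M'}\psi_{\rm np}=\mathbb E_{M'}[(W'-W)(D-Q)]$. Both $W'-W$ and $\mathbb E_{M'}[D-Q\mid x]$ are uniformly $O(\rho)$, the former by Lemma A.1. Finally, for a generator $gf$ of $\mathcal N$, we have $\mathbb E_{M'}[gf]=G'(g)^\top F'(f)$, and both factors are $O(\rho)$. ∎

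### A.3. Scores

A *direction* is a bounded triple $(\dot\phi,\dot\nu,\dot\omega)$ with $\dot\phi^\top e=0$ and $\int\dot\nu\,d\lambda=0$. Whenever we move the mean reward from $R$ to a nearby $R'$, we use the kernel

$$L'(dr\mid x)=\{1+(R'-R)\varepsilon/\Omega\}\,L(dr\mid x).\tag{5}$$

For small $\alpha$, adding $\alpha(\dot\phi,\dot\nu,\dot\omega)$ to $(\phi,\nu,\omega)$ gives a model $M_\alpha\in\mathcal M_d$. Its one-step score is

$$S=\dot\phi(x)^\top z+\phi(x)^\top\left\{\frac{\dot\nu(s')}{p(s'\mid x)}+\frac{\dot\omega\varepsilon}{\Omega(x)}\right\}.$$

For $f=cr+h(s')\in\mathcal Y$ and $b\perp e$, direct integration gives

$$\mathbb E[f\,b^\top z\mid x]=b^\top F(f),\qquad \mathbb E[fS\mid x]=\dot\phi(x)^\top F(f)+\phi(x)^\top\Big(c\dot\omega+\int h\dot\nu\,d\lambda\Big).\tag{6}$$

**Lemma A.3.** *Every such score is orthogonal to $\mathcal N$, and $\psi_{\rm sp}$ is an $L^2$ limit of such scores.*

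*Proof.* Orthogonality follows from (6). For the second claim, consider the functions

$$\dot R(x)\varepsilon/\Omega(x)+\dot p(x,s')/p(s'\mid x),\qquad \dot R\in L^2(\mu),\quad \dot p\in L^2(\mu\otimes\lambda),\quad\int\dot p\,d\lambda=0 .$$

They form a closed subspace containing $\psi_{\rm np}$ and $\mathcal N$. Hence $\psi_{\rm sp}$ has this form.

Regard its pair $(\dot R,\dot p)$ as an element of $L^2(\mu)\otimes\mathcal K$, where $\mathcal K=\mathbb R\oplus L^2(\lambda)$. Its inner product with $g\otimes(c,h)$ equals $\mathbb E[\psi_{\rm sp}\,g\,(cr+h)]$. Let $E_1\subset L^2(\mu)$ be spanned by the coordinates of $\phi$, and $E_2\subset\mathcal K$ by those of $(\omega,\nu)$. Bounded elements are dense in $E_1^\perp$ and $E_2^\perp$. Thus $\psi_{\rm sp}\perp\mathcal N$ implies $(\dot R,\dot p)\perp E_1^\perp\otimes E_2^\perp$. It follows that

$$(\dot R,\dot p)=\dot\phi^\top(\omega,\nu)+\phi^\top(\dot\omega,\dot\nu)$$

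for some square-integrable $\dot\phi,\dot\nu$ and some vector $\dot\omega$.

Put $y=\int\dot\nu\,d\lambda$, and replace the triple by

$$(\dot\phi+\bar\phi\,y^\top\phi,\ \ \dot\nu-y\bar\phi^\top\nu,\ \ \dot\omega-y\bar\phi^\top\omega).$$

This leaves $(\dot R,\dot p)$ unchanged and makes $\int\dot\nu\,d\lambda=0$. Then $\int\dot p\,d\lambda=0$ forces $\dot\phi^\top e=0$ almost everywhere. Set $\dot\phi$ and $\dot\nu$ to zero where they are large, and recenter $\dot\nu$. This gives the required bounded approximations. ∎

### A.4. Proof of Proposition 3.4

Define

$$\chi_-=\frac{\phi(x_{-1})^\top b_-(s_0)}{p(s_0\mid x_{-1})},\qquad \chi_+=b_+(x_0)^\top z,\qquad \chi=\gamma\,\eta(x_0)\chi_-\chi_+ .$$

**Backward factor.** Given $s_0=s$, the variable $x_{-1}$ has $\mu$-density $p(s\mid\cdot)/q(s)$. Hence

$$\mathbb E[g(x_{-1})\mid s_0=s]=\frac{G(g)^\top\nu(s)}{q(s)},\qquad \mathbb E[g(x_{-1})\chi_-\mid s_0=s]=\frac{G(g)^\top b_-(s)}{q(s)}.$$

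The function $g^s(x)=\phi(x)^\top\Delta(s)^{-1}u/p(s\mid x)$ satisfies $G(g^s)=u$ and $g^{s_0}(x_{-1})=w(s_0)+\chi_-$. The first identity gives $\mathbb E[\chi_-\mid s_0]=0$, which by the second identity with $g=1$ means $\bar\phi^\top b_-=0$.

The second identity also gives $\mathbb E[\chi_-^2\mid s_0]=\kappa_-$. It shows that every $g$ with $G(g)=u$ has conditional covariance $\kappa_-$ with $\chi_-$. Cauchy–Schwarz proves the first formula, with minimizer $g^s$.

**Forward factor.** By construction $b_+\perp e$ and $Kb_+-\beta\in\mathbb Re$. Since $\mathbb E[z\mid x]=e$, we get $\mathbb E[\chi_+\mid x]=0$ and $\mathbb E[\chi_+^2\mid x]=\kappa_+$.

For fixed $x$, the function $f^x=Q(x)+\chi_+$ of $(r,s')$ lies in $\mathcal Y$. By (6), $b^\top F(f^x)=b^\top Kb_+=b^\top\beta$ for every $b\perp e$. Also $\phi(x)^\top F(f^x)=\phi(x)^\top\beta$ and $\phi(x)^\top e=1$. Thus $F(f^x)=\beta$. By (6) again, every feasible $f$ has conditional covariance $\kappa_+$ with $\chi_+$. This proves the second formula, with minimizer $f^x$.

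**Consequences.** Choosing $g=W$ and $f=D$ gives the upper bound on $\mathcal E$. By Assumption 3.1, either minimum is zero exactly when a constant is feasible, a condition that does not depend on $s$ or $x$. The respective conditions are $u\in\mathbb R\bar\phi$ and $\beta\in\mathbb Re$. Since $Ae=e$, they are equivalent to $\bar\phi^\top A=\bar\phi^\top$ and $\omega\in\mathbb Re$. These are the two stated cases. ∎

The same calculations and the Markov property show that

$$\mathbb E[\chi\mid\mathcal F_0]=0,\qquad \mathbb E[\chi\mid x_0,r_0,s_1]=0,\qquad \mathbb E\chi^2=\mathcal E .\tag{7}$$

In particular, $\psi_{\rm sp}+\chi$ is a martingale difference with variance $\mathcal V_\star$.

## B. Lower Bounds

### B.1. Hiding a Label in the State

Let $\Xi$ be a finite set of labels. Let $\tilde M$ be a linear MDP on $\mathcal S\times\Xi$, with reference measure $\lambda\otimes\text{uniform}$ and transition density bounded away from zero. The policies ignore the label.

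Partition $\mathcal S$ into $N$ cells of measure $1/N$. Give the cells independent uniform labels, and let $\xi_N(s)$ be the label of the cell containing $s$. Define a random model $M^N$ on $\mathcal S$ by evaluating $\tilde\phi$ and $\tilde L$ at the label $\xi_N(s)$, keeping $\tilde\omega$, and setting

$$\nu^N(s)=\tilde\nu(s,\xi_N(s))+\tilde e-\int\tilde\nu(\cdot,\xi_N(\cdot))\,d\lambda .$$

**Lemma B.1.** *Suppose every realization of every $M^N$ lies in a class $\mathcal U$ of MDPs with transition densities bounded away from zero. Let $\hat v$ use finitely many observations without labels, from either sampling scheme. For every bounded Lipschitz $\ell$,*

$$\sup_{M'\in\mathcal U}\mathbb E_{M'}\ell(\hat v-v(M'))\ge\mathbb E_{\tilde M}\ell(\hat v-v(\tilde M)).$$

*Proof.* For bounded $h$, the integral $\int h(s,\xi_N(s))\,d\lambda$ has variance $O(1/N)$, and its mean is the integral of $h$ over $\mathcal S\times\Xi$. So the correction in $\nu^N$ vanishes in probability, and the matrices $A,A_b$ of $M^N$ converge to those of $\tilde M$. By Lemma A.1, the mean feature and the value converge too.

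Dominate the data laws using $\lambda$, $\pi^b$ and the average of $\tilde L$ over labels. All likelihoods are then bounded. The likelihood of $M^N$ differs, uniformly in the data, by $o_p(1)$ from the complete-data likelihood of $\tilde M$ at the labels $\xi_N(s_t)$.

These labels are independent and uniform unless two observed states share a cell. That event has dominating measure $O(1/N)$, because the sample size is fixed. Hence the averaged data law of $M^N$ converges in total variation to the label-free data law of $\tilde M$. Bound the supremum below by the average risk and let $N\to\infty$. ∎

### B.2. The Least Favorable Family

Fix a direction with score $S$. For small $\alpha,\delta,\epsilon$ and a label $\xi\in\{\pm1\}$, define $\tilde M(\alpha,\delta,\epsilon)$ by

$$\tilde\phi=\phi+\alpha\dot\phi+\xi\delta\gamma\eta\,b_+,\qquad \tilde\nu=\nu+\alpha\dot\nu+\xi\epsilon\,b_-,\qquad \tilde\omega=\omega+\alpha\dot\omega ,$$

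with reward kernel (5). This is a linear MDP because $\tilde e=e$ and $\tilde\phi^\top e=1$. Every associated $M^N$ lies in $\mathcal M_d$ and satisfies

$$\operatorname{dist}(M^N,M)\le C_0(|\alpha|+|\delta|+|\epsilon|).\tag{8}$$

**Lemma B.2.** $v(\tilde M)=v(M)+\alpha\,\mathbb E[\psi_{\rm sp}S]+\delta\epsilon\,\mathcal E+O(\alpha^2+\delta^2\epsilon^2)$.

*Proof.* Lemmas A.2 and A.3 give $v(M_\alpha)=v(M)+\alpha\mathbb E[\psi_{\rm sp}S]+O(\alpha^2)$. Averaging over the label gives $\tilde A=A(M_\alpha)+\delta\epsilon B$ and $\tilde A_b=A_b(M_\alpha)+\delta\epsilon B_b$. Here

$$B=\gamma\iint\eta(x)\,b_-(s)b_+(x)^\top\pi^e(da\mid s)\lambda(ds),$$

and $B_b$ is the same integral under $\pi^b$.

Since $\bar\phi^\top b_-=0$, we have $\bar\phi^\top B=\bar\phi^\top B_b=0$. Differentiate (4) at $M$ in the direction $(B_b,B)$. The derivative of the mean feature is zero, and the derivative of the value is $\gamma u^\top B\beta=\mathcal E$. ∎

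**Lemma B.3.** *Let $\epsilon_n\to0$ and $n^{1/4}\epsilon_n\to\infty$. Put $\alpha=\theta/\sqrt n$, $\epsilon=\epsilon_n$ and $\delta=\alpha/\epsilon_n$. The label-free trajectory laws of $\tilde M$ are LAN in $\theta$, with information $\mathbb ES^2+\mathcal E$.*

*Proof.* At $\theta=0$ the label-free law is that of $M$. In this proof $\mathcal F_t$ denotes the observed history. Given $(x_t,\xi_t)$, the density of $(r_t,s_{t+1})$ relative to $M$ is

$$\left\{1+\frac{(\tilde R-R)\varepsilon}{\Omega}\right\}\frac{\tilde\phi^\top(\nu+\alpha\dot\nu)}{p}=1+\alpha S_t+\xi_t\delta\gamma\,\eta(x_t)\chi_{+,t}+O(\alpha^2+\delta^2).$$

The action carries no information about the label. For $t\ge1$, Bayes' rule therefore gives

$$\mathbb E_{\tilde M}[\xi_t\mid\mathcal F_t,\xi_{t-1}]=\epsilon\,\frac{\tilde\phi(x_{t-1},\xi_{t-1})^\top b_-(s_t)}{\tilde\phi(x_{t-1},\xi_{t-1})^\top(\nu+\alpha\dot\nu)(s_t)}=\epsilon\{\chi_{-,t}+O(|\alpha|+|\delta|)\}.$$

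The errors are uniform, so this expansion survives averaging over $\xi_{t-1}$. The density ratio conditional on $\mathcal F_t$ is thus

$$1+\alpha(S_t+\chi_t)+\iota_{n,t},\qquad \sup_t\|\iota_{n,t}\|_\infty=O(\alpha^2+\delta^2)=o(n^{-1/2}).$$

Under $M$ this ratio has conditional mean one. By (7), the $\iota_{n,t}$ are martingale differences, so their sum tends to zero in $L^2$. The ratios for the initial state and the first transition tend to one uniformly. Taking logarithms, the log-likelihood ratio is

$$\theta\sqrt n\,\mathbb E_n(S+\chi)-\tfrac12\theta^2\,\mathbb E_n(S+\chi)^2+o_p(1).$$

The martingale CLT and (7) finish the proof. ∎

### B.3. Proof of Theorem 3.3

**Part (b).** Take $\epsilon_n=\rho_n/(2C_0)$ in Lemma B.3. For fixed $\theta$, both $\alpha$ and $\delta$ are $o(\epsilon_n)$. By (8), all the models $M^N$ then lie in the ball once $n$ is large. Apply Lemma B.1 at each $n$, and then Lemmas B.2 and B.3 with (3). This gives

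$$\liminf_n\mathcal R_n\ge\mathbb E\,\ell(\sigma Z),\qquad \sigma^2=\frac{(\mathbb E[\psi_{\rm sp}S]+\mathcal E)^2}{\mathbb ES^2+\mathcal E},$$

for every nonzero score $S$. By Lemma A.3 we may let $S\to\psi_{\rm sp}$, so that $\sigma^2\to\mathcal V_\star$.

For the upper bound, apply Theorem 4.1 to a sequence of nearly worst-case models. Its proof in Appendix C does not use this appendix.

**Part (a).** The models $M_{\theta/\sqrt n}$ eventually lie in the ball. They are LAN with information $\mathbb ES^2$, by the preceding calculation with $\delta=\epsilon=0$. The lower bound follows in the same way.

For the upper bound, fix $h\in\mathcal N$, put $T=\psi_{\rm np}-h$, and use the estimator $v(M)+\mathbb E_nT$. Along any sequence $M_n$ in the balls, its bias is $O(\rho_n^2)=o(n^{-1/2})$ by Lemma A.2. The function $\mathbb E_{M_n}[T\mid x]$ tends to zero uniformly, so its centered average is $o_p(n^{-1/2})$ by (2). The martingale CLT for $T-\mathbb E_{M_n}[T\mid x]$ gives the limit $N(0,\mathbb ET^2)$. Now take the infimum over $h$. ∎

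### B.4. Proofs of Theorem 3.5 and Remark 3.8

**Independent tuples.** Take $\alpha=0$, $\delta=\rho/(2C_0)$ and $\epsilon=\pm\delta$ in Appendix B.2. Since $\bar\phi^\top b_-=0$, the law $q\otimes\text{uniform}$ is stationary for both models. Given $(x,\xi)$, the law of $(r,s')$ does not involve $\epsilon$. The two label-free tuple laws are therefore identical.

By Lemma B.2, the two values differ by at least $\delta^2\mathcal E$ when $\rho$ is small. Under one of the models, the estimation error is at least $\delta^2\mathcal E/2$ with probability at least $1/2$. Apply Lemma B.1 with a Lipschitz function lying between $1\{|y|\ge\delta^2\mathcal E/2\}$ and $1\{|y|>\delta^2\mathcal E/4\}$. ∎

**A fixed initial density.** If $R$ is nonconstant, choose a vector $b\perp e$ with $b^\top\beta=1$. Set

$$\tilde\nu=(1+\epsilon\xi)\nu,\qquad \tilde\phi=\phi+\delta(\xi-\epsilon)b,\qquad \tilde\omega=\omega,$$

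with reward kernel (5). Then $\tilde A=A$ and $\tilde A_b=A_b$. Each label $\xi_t$ has mean $\epsilon$ and is independent of the history through $x_t$. The one-step law is a quadratic polynomial in the centered variable $\delta(\xi_t-\epsilon)$. Hence $\delta$ and $-\delta$ give the same label-free trajectory law.

Start the target from the fixed density with a uniform label. Its value is shifted by $-\delta\epsilon$. Lemma B.1 applies to this target as well, since its initial mean feature is one more integral of the kind treated in that proof. Take $\epsilon$ to be a small multiple of $\rho$ and $\delta=\pm\epsilon$, and conclude as above. ∎

### B.5. Proof of Corollary 3.6

For (a), fix a rational $c$ and an integer $N$. Let $C_{c,N}$ be the set of models whose risk is at most $c$ for every $n\ge N$. It is closed, because each risk is continuous in $M$.

Theorem 3.3(b), with $\rho_n=n^{-1/8}$, shows that a model with $\mathbb E\ell(\mathcal V_\star^{1/2}Z)>c$ cannot be an interior point of $C_{c,N}$. Every model in the statement thus lies on the boundary of some $C_{c,N}$. There are countably many such boundaries, and each is nowhere dense.

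For (b), use the sets on which $\mathbb P_M(|\hat v_n-v(M)|>\sqrt{\tau_n})\le1/3$ for all $n\ge N$. They are closed by lower semicontinuity, and they cover the models in the statement. By Theorem 3.5, they have no interior point with $\mathcal E>0$. ∎

### B.6. Proof of Proposition 3.7

Fix $k\ge1$. Use labels $(\xi^1,\dots,\xi^k)\in\{\pm1\}^k$, and write $\xi^0=1$. Put $c(a)=(\eta(a)-1)/\|\eta-1\|_\infty$, $\epsilon=1/(4k)$ and $\alpha=\theta/\sqrt n$. Let

$$\tilde p(s',\xi'\mid s,\xi,a)=1+\epsilon c(a)\sum_{j=1}^k\xi^{j-1}\xi'^j,\qquad \tilde R=\tfrac12+\alpha c(a)\xi^k ,$$

with Bernoulli rewards. This is a linear MDP with features $(1,c\xi^0,\dots,c\xi^k)$. The associated models $M^N$ lie in $\mathcal U$ for large $n$.

Because $\mathbb Ec=0$, the reference measure is stationary under $\pi^b$. With $\bar c=\mathbb E[\eta c]$, the mean of $\xi_t^k$ under $\pi^e$ is $(\epsilon\bar c)^k1\{t\ge k\}$. Hence

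$$v(\tilde M)=\frac{1/2+\alpha\gamma^k\epsilon^k\bar c^{\,k+1}}{1-\gamma}.$$

An observed reward changes the conditional law of the label by $O(|\alpha|)$. The states are uninformative, and $a_t$ is independent of $\xi_t$. Iterating $\mathbb E[\xi'^j\mid\xi,a]=\epsilon c(a)\xi^{j-1}$ therefore gives, for $t\ge k$,

$$\mathbb E_{\tilde M}[\xi_t^k\mid\mathcal F_t]=\epsilon^k\prod_{i=1}^kc(a_{t-i})+O(|\alpha|).$$

The conditional density ratio relative to $\theta=0$ is $1+2\alpha\epsilon^k(2r_t-1)\prod_{i=0}^kc(a_{t-i})+O(\alpha^2)$. As in Lemma B.3, the family is LAN, now with information $4\epsilon^{2k}(\mathbb Ec^2)^{k+1}$.

Since $\bar c^2/\mathbb Ec^2=\operatorname{var}(\eta)$, Lemma B.1 and (3) give a Gaussian lower bound with variance

$$\frac{\gamma^{2k}\operatorname{var}(\eta)^{k+1}}{4(1-\gamma)^2}.$$

Let $k\to\infty$. ∎

## C. Optimal Estimation and Inference

### C.1. The Population Problem

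Let $H_{ij}=\mathbb E[g_if_j]$. Fix sets $I,J$ of $d$ short indices with $H_{IJ}$ invertible. Let $\mathsf G$ have rows $G(g_i)^\top$, $i\in I$, and let $\mathsf F$ have columns $F(f_j)$, $j\in J$. Removing a hat from a quantity in Algorithm 1 denotes its population version. By (1),

$$H_{IJ}=\mathsf{GF},\quad \Sigma=\mathsf G(\mathrm{Id}-\gamma A)\mathsf F,\quad \mathbb E[\eta f_J^\top]=\bar\phi^\top A\mathsf F,\quad \mathbb E[g_Ir_0]=\mathsf G\omega .$$

So the population versions $g^\circ,f^\circ$ of $\hat g,\hat f$ satisfy $G(g^\circ)=u$ and $F(f^\circ)=\beta$. Also $v_0=v$ and $\mathbb E\zeta^0=0$. Moreover $\zeta^{ij}=g_i^\perp f_j^\perp$, where

$$g^\perp=g-G(g)^\top\mathsf G^{-1}g_I,\qquad f^\perp=f-f_J^\top\mathsf F^{-1}F(f).$$

These maps are projections onto the kernels of $G$ and $F$.

Let $\mathcal C$ be the $\|\cdot\|_{\rm lr}$-closure, among square-integrable local functions, of the span of all $\zeta^{ij}$ and $\zeta^i$ with $i,j\ge1$. The indicators in each dictionary span a dense subspace of the corresponding $L^4$. By (2) and Hölder's inequality, $\mathcal C$ contains:

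- every product $gf$ of a past and a future function with $G(g)=F(f)=0$, and hence the $L^2$ closure of $\mathcal N$;
- every *policy residual* $g-\int g\,\pi^b(da\mid s_0)$ of a past function $g$;
- every difference of a local function and a shift of it that is also local, since such a difference has seminorm zero.

**Lemma C.1.** *(a) $\zeta^0-\psi_{\rm sp}-\chi\in\mathcal C$. (b) The function $\chi$ and every score $S$ are orthogonal to $\mathcal C$ in long-run covariance.*

*Proof of (a).* Write $\equiv$ for equality modulo $\mathcal C$. Put $\tilde g=g^\circ(x_{-1})-w(s_0)$ and $\tilde f=f^\circ-Q(x_0)$. Subtracting a policy residual and then shifting gives

$$\{1+\gamma g^\circ(x_{-1})\}\eta Q\equiv\{1+\gamma g^\circ(x_{-1})\}V(s_0)\equiv V(s_0)+\gamma g^\circ(x_0)V(s_1).$$

Also $\{1+\gamma g^\circ(x_{-1})\}\eta\tilde f=W\tilde f+\gamma\eta\tilde g\tilde f$. Substituting into $\zeta^0$ and rearranging,

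$$\zeta^0\equiv V(s_0)-v+W(D-Q)-\{W-g^\circ\}(x_0)\,(D-f^\circ)+\gamma\eta\tilde g\tilde f .$$

The product $(W-g^\circ)(D-f^\circ)$ lies in $\mathcal N$. A shift and a policy residual give

$$V(s_0)-v=U(s_0)-P_bU(s_0)\equiv U(s_1)-\mathbb E[U(s_1)\mid x_0].$$

Hence $\zeta^0\equiv\psi_{\rm np}+\gamma\eta\tilde g\tilde f\equiv\psi_{\rm sp}+\gamma\eta\tilde g\tilde f$. It remains to show that both terms on the right of

$$\eta(\tilde g\tilde f-\chi_-\chi_+)=(g^\circ-g^{s_0})(x_{-1})\,\eta\tilde f+\eta\chi_-\,(f^\circ-f^{x_0})\tag{9}$$

lie in $\mathcal C$, where $g^s$ and $f^x$ are the minimizers from Appendix A.4.

In supremum norm, $g^s$ is Lipschitz in the bounded vector $(\nu(s),\Delta(s)^{-1}u)$. Likewise, $f^x$ is Lipschitz in the bounded vector $(\phi(x),b_+(x),\Omega(x))$. Both families can therefore be approximated uniformly by families that are constant on finite measurable partitions.

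The first term of (9) is thus a uniform limit of finite sums of functions

$$(g^\circ-g^s)(x_{-1})\cdot1\{s_0\in E\}\,\eta\tilde f ,$$

with $s$ fixed and $E$ measurable. Shift such a function forward by one step. Its first factor is a past function in the kernel of $G$. Its second factor is a future function with mean zero given $s_1$, so it is in the kernel of $F$.

The second term of (9) is a uniform limit of finite sums of functions

$$1\{x_0\in E\}\,\eta\chi_-\cdot(f^\circ-f^x),$$

with $x$ fixed. The first factor is a past function with mean zero given $x_0$, so it is in the kernel of $G$. The second factor is in the kernel of $F$. Both terms of (9) therefore lie in $\mathcal C$.

*Proof of (b).* Let $T$ be $S$ or $\chi$, so that $\mathbb E[T_t\mid\mathcal F_t]=0$. A policy residual is $\mathcal F_0$-measurable, so it is uncorrelated with $T_t$ for $t\ge0$. It has mean zero given the history through $s_0$, so it is also uncorrelated with $T_t$ for $t<0$.

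Now take $gf$ with $G(g)=F(f)=0$ and $f=cr_0+h(x_1,r_1,s_2)$. We show that $\mathbb E[gfT_t]=0$ at every lag.

- For $t<0$, use $\mathbb E[f\mid\mathcal F_0]=0$.
- For $t\ge2$, use $\mathbb E[T_t\mid\mathcal F_t]=0$.
- For $t=0$, we may replace $f$ by $\bar f=cr_0+\mathbb E[h\mid s_1]\in\mathcal Y$, which has $F(\bar f)=0$. By (6), $\mathbb E[\bar f\chi\mid\mathcal F_0]=0$, and $\mathbb E[\bar fS\mid\mathcal F_0]$ is linear in $\phi(x_0)$. The latter is orthogonal to $g$ because $G(g)=0$.
- For $t=1$, the term $cr_0$ contributes nothing. The product $hS_1$ is a future function, so its mean given $\mathcal F_0$ is linear in $\phi(x_0)$ by (1). For $\chi$, the transition density cancels:
$$\mathbb E[h\chi_1\mid\mathcal F_0]=\gamma\,\phi(x_0)^\top\int b_-(s)\,\mathbb E[h\,\eta(x_1)\chi_{+,1}\mid s_1=s]\,\lambda(ds).$$
In both cases $G(g)=0$ gives the claim. ∎

### C.2. Proofs of Theorems 4.1 and 5.1

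Population quantities are taken under $M_n$ unless stated otherwise. Write $\tilde O_p(a_n)$ for $O_p(m^Ca_n)$ with a fixed $C$. Since $m=n^{o(1)}$, we have $\tilde O_p(n^{-1})=o_p(n^{-1/2})$.

**Selecting the pivot.** Steps 1–4 use $O(m^2)$ averages of uniformly bounded local functions. By (2) and a union bound, their largest error is $O_p(m/\sqrt n)$.

Assumption 3.2 and density of the dictionaries provide a fixed $d\times d$ pivot that is invertible under $M$. The matrix $H$ has rank at most $d$ by (1). Hence $\hat d=d$ with probability tending to one, and the maximized ratio in Step 2 is bounded below by some $c_0>0$.

Since $\sigma_{\min}(\hat H_{IJ})\le d$, the selected pivot has $\max(I\cup J)\le d/c_0$ and $\sigma_{\min}(\hat H_{IJ})\ge c_0$. With probability tending to one, it therefore belongs to a fixed finite set of pivots invertible under $M$. We analyze each of these separately. The approximating statistic below is the same for all of them, so a union bound covers the random choice.

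**Linearization.** The estimator $\hat v_0$ and the Schur complements

$$\mathbb E_n\hat\zeta^{ij}=\hat H_{ij}-\hat H_{iJ}\hat H_{IJ}^{-1}\hat H_{Ij}$$

are smooth functions of $O(d^2)$ averages. Their second derivatives are locally bounded, uniformly in $i,j,n$. Their population values are $v(M_n)$ and $0$, and their linear terms are $\mathbb E_n\zeta^0$ and $\mathbb E_n\zeta^{ij}$. Thus

$$\hat v_0-v(M_n)=\mathbb E_n\zeta^0+\tilde O_p(n^{-1}),\qquad \mathbb E_n\hat\zeta=\mathbb E_n\zeta+\tilde O_p(n^{-1}).$$

Also $\hat\zeta^0-\zeta^0$ and $\hat\zeta-\zeta$ are $\tilde O_p(n^{-1/2})$ in supremum norm.

**The regression.** Let $\Gamma_n(h)=m^{-4}\mathbb E_{M_n}(\sum_{t=1}^{m^4}h_t)^2$. Let $c_n$ minimize $\Gamma_n(\zeta^0-c^\top\zeta)+|c|^2/m$, and put $h^{(n)}=\zeta^0-c_n^\top\zeta$. This is a deterministic local function with mean zero. Comparison with $c=0$ gives $|c_n|^2=O(m)$, and hence $\|h^{(n)}\|_\infty^2=O(m^3)$.

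The block variables that form the coefficients of the quadratic objective are $O(m^4)$ and have geometrically decaying correlations. So the empirical and population coefficients differ by $\tilde O_p(n^{-1/2})$. Both Hessians are at least $2\,\mathrm{Id}/m$, which gives $|\hat c-c_n|=\tilde O_p(n^{-1/2})$. Using (2) with $k=m^4$, we obtain

$$\hat v_\star-v(M_n)=\mathbb E_nh^{(n)}+o_p(n^{-1/2}),\qquad \hat{\mathcal V}=\Gamma_n(h^{(n)})+o_p(1)=\|h^{(n)}\|_{\rm lr}^2+o_p(1).\tag{10}$$

For any fixed finitely supported $c$ and large $n$, we have $\Gamma_n(h^{(n)})\le\Gamma_n(\zeta^0-c^\top\zeta)+|c|^2/m$. The right side converges to the long-run variance of $\zeta^0-c^\top\zeta$ under $M$. Lemma C.1(a) and (7) then give

$$\limsup_n\|h^{(n)}\|_{\rm lr}^2\le\mathcal V_\star(M).\tag{11}$$

**The limit law.** Fix $\tau>0$. By Lemma A.3, choose a score $S$ at $M$ with $\|S-\psi_{\rm sp}\|_2\le\tau$. If its direction is $(\dot\phi,\dot\nu,\dot\omega)$, then

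$$(\dot\phi-(\dot\phi^\top e_n)\phi_n,\ \dot\nu,\ \dot\omega)$$

is a direction at $M_n$, where $\phi_n$ and $e_n$ belong to $M_n$. Let $T^{(n)}$ be its score plus the function $\chi$ of $M_n$. Then $T^{(n)}$ is a bounded martingale difference under $M_n$, and it converges uniformly to $S+\chi$.

Apply Lemma C.1 at $M_n$. Together with (7), Lemma A.3 and the uniform convergence of $\psi_{\rm np}$, it gives

$$\langle h^{(n)},T^{(n)}\rangle\to\mathbb E_M[\psi_{\rm sp}S]+\mathcal E(M),\qquad \|T^{(n)}\|_{\rm lr}^2\to\mathbb E_MS^2+\mathcal E(M).$$

Expanding the square and using (11),

$$\limsup_n\|h^{(n)}-T^{(n)}\|_{\rm lr}^2\le\mathbb E_M(\psi_{\rm sp}-S)^2\le\tau^2.\tag{12}$$

By (2), the second moment of $\sqrt n\,\mathbb E_n(h^{(n)}-T^{(n)})$ therefore has limit superior at most $\tau^2$. The martingale CLT gives

$$\sqrt n\,\mathbb E_nT^{(n)}\xrightarrow{d}N\big(0,\mathbb E_MS^2+\mathcal E(M)\big).$$

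As $\tau\to0$, this variance tends to $\mathcal V_\star(M)$. With (10), this proves Theorem 4.1.

**Inference.** By (12) and the triangle inequality, $\|h^{(n)}\|_{\rm lr}^2\to\mathcal V_\star(M)$. So $\hat{\mathcal V}$ is consistent by (10). Finally, the direction $(0,0,e)$ has score $\varepsilon/\Omega$, and

$$\mathbb E[\psi_{\rm sp}\,\varepsilon/\Omega]=\mathbb E[\psi_{\rm np}\,\varepsilon/\Omega]=\mathbb EW=\frac1{1-\gamma}.$$

Hence $\mathcal V_\star\ge\mathcal V_{\rm sp}>0$, and Slutsky's lemma gives the coverage statement of Theorem 5.1. ∎
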